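# Sharp Exponents for Approximating Hölder Perturbations of a Gaussian by Radial Mixtures in Dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Zhang recently introduced a relaxed Wasserstein distance for mixtures of radially contoured distributions, and observed that these mixtures are dense in the Wasserstein space. We determine how fast they can converge when every component may have its own generator. The targets are $C^r$ densities that equal the standard Gaussian density outside the unit ball and differ from it by at most one half of its value inside. For $d\ge3$ and every $r>0$, the worst-case error of $K$ components is $K^{-(r+1)/\kappa+o(1)}$ in $W_2$ and $K^{-r/\kappa+o(1)}$ in total variation, where $\kappa=d-\min\{1,2r/(d-1)\}$. The lower bounds also hold for $d=2$. Thus, for $d\ge3$, mixtures reach the exponent known for signed sums of radial functions exactly when $r\ge(d-1)/2$.

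## 1. Introduction

Optimal transport between large data sets is expensive. One remedy is to replace each data set by a mixture with few components and to transport the components. For Gaussian mixture models this gives the Wasserstein-type distance studied in [5]. Chen, Wang and Zhang [2] carried the construction over to radial mixture models (RMMs). Their distance $RW_2$ between two mixtures of size $K$ is computed by a linear program with $K^2$ variables. Its costs reduce to one-dimensional transport problems, even when the generators differ [3].

Such a method depends on how well the mixtures fit the data. It is shown in [2, Section 3.1] that radial mixtures are dense for $W_2$, but no rate is given. That paper also argues for using more than one family of radial functions, and it closes by suggesting negative coefficients. We ask how much these two freedoms can gain.

When both are granted, the answer is classical. Maiorov [10] proved that sums of $K$ radial functions with arbitrary real profiles approximate functions of smoothness $r$ at the rate $K^{-r/(d-1)}$, in place of the usual $K^{-r/d}$. Signed sums may contain large cancellations. The components of a mixture are nonnegative and have total mass one, so it is not clear that any of this gain survives.

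In this paper we answer the question for $C^r$ perturbations of the Gaussian density that are supported in a ball and bounded by half of that density. For $d\ge3$, with a free generator for each component, the number that replaces $d-1$ is

$$
\kappa=\begin{cases} d-\dfrac{2r}{d-1}, & 0<r\le \dfrac{d-1}{2},\\[2mm] d-1, & r\ge \dfrac{d-1}{2}.\end{cases}\tag{1.1}
$$

Up to factors $K^{o(1)}$, the worst-case error is $K^{-(r+1)/\kappa}$ in $W_2$ and $K^{-r/\kappa}$ in total variation. In the three-dimensional color space used in [2], $\kappa=\max\{3-r,2\}$. For $d=2$ we prove only the lower bounds.

The threshold has a simple heuristic explanation. Perturb a density by random signs of size $\lambda^{-r}$ on cells of side $1/\lambda$. The average of the signs over a sphere of radius $t$ is about $(\lambda t)^{-(d-1)/2}$. Since a mixture has mass one, only spheres for which this average exceeds $\lambda^{-r}$ are useful. Each generator therefore supplies at most about $\lambda^{2r/(d-1)}$ useful degrees of freedom.

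The matching construction is harder. We expand the target in signed spherical shells and raise each shell until it is nonnegative. The function added in this way has lower frequency, so it can be cancelled by smaller shells, and the process repeats. An identity for spheres through a common point, together with a stopping time, keeps the added mass small at every point.

Section 2 collects known results. Section 3 states the main theorem and proves the lower bound, and Section 4 gives the construction. Section 5 compares the exponent with those for a common generator and for signed sums. Section 6 lists what remains open.

## 2. Review of related results

### 2.1. Wasserstein distance

We identify densities with measures and write $\|\cdot\|_{TV}$ for the total variation norm, which is the $L^1$ norm on densities. Besides $W_1\le W_2$ and Kantorovich–Rubinstein duality, we use two standard bounds. By [16, Theorem 6.15],

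$$
W_2(\mu,\mu')^2\le 2\int |x|^2\,d|\mu-\mu'|. \tag{2.1}
$$

If two probability densities satisfy $f-f'=\operatorname{div}V$, where $V$ has compact support and $f,f'\ge c>0$ on that support, then

$$
W_2(f,f')^2\le c^{-1}\|V\|_2^2 . \tag{2.2}
$$

This is the Benamou–Brenier formula [1] applied to the linear interpolation of $f$ and $f'$.

### 2.2. Radially contoured distributions and spherical means

Let $B_R$ be the ball of radius $R$ about the origin. Let $\sigma_{m,t}$ be the uniform probability measure on the sphere with center $m$ and radius $t\ge0$. Every finite measure that is radial about $m$ has the form $\int\sigma_{m,t}\,\alpha(dt)$. We write $\bar v(m,t)=\int v\,d\sigma_{m,t}$.

The Fourier transform of $\sigma_{0,1}$ is $j(|\xi|)$, where $j$ is real analytic and bounded. For $t\ge1/2$,

$$
j(t)=t^{-(d-1)/2}\operatorname{Re}\big(e^{it}b(t)\big),\qquad |b^{(k)}(t)|\le C_kt^{-k}, \tag{2.3}
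$$

and $|b(t)|$ has a positive limit at infinity [15, Chapter VIII].

Fix a smooth radial probability density $w$ supported in $\{1/2\le|y|\le1\}$, and put $w_s=s^{-d}w(\cdot/s)$. We write $q(D)$ for the Fourier multiplier with symbol $q$. For a Schwartz function $v$, polar coordinates about $x$ give

$$
\int w_s(x-m)\,\bar v(m,|x-m|)\,dm=q(sD)v(x),\qquad q(\xi)=\int w(y)\,j(|y||\xi|)^2\,dy. \tag{2.4}
$$

The function $q$ is positive. Insert (2.3) and integrate the oscillating term by parts. For $|\xi|\ge1$ this gives

$$
q(\xi)\asymp|\xi|^{1-d},\qquad |\nabla^kq(\xi)|\le C_k|\xi|^{1-d-k}. \tag{2.5}
$$

### 2.3. Approximation by radial functions and by mixtures

The closest earlier result is Maiorov's theorem [10]: the distance in $L^2$ from the Sobolev class $W_2^r$ on a ball to the sums of $K$ arbitrary radial functions has order $K^{-r/(d-1)}$. Analogous results for ridge functions are surveyed and extended in [6]. Lower bounds for translates and dilates of certain fixed kernels appear in [11]. None of these works imposes nonnegativity. Rates for mixtures with a prescribed kernel are studied in [7, 8, 9, 12].

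We borrow several tools. Counting sign patterns is the usual method for lower bounds in this area [6, 10, 11], and we combine it with Maurey's sampling argument [13]. Lemma 4.1 is a multiscale form of the moment matching and deconvolution used in [7, 8]. The relation between spheres through a point and the Radon transform, used in Lemma 4.2, is classical [4, 17].

## 3. The approximation error of radial mixture models

### 3.1. The definitions and the main theorem

Let $\gamma_\delta$ be the centered Gaussian density with covariance $\delta^2I_d$, and let $\gamma=\gamma_1$. By $C^r$ we mean $C^{k,r-k}$ with $k=\lceil r\rceil-1$.

**Definition 3.1.** For $r,M>0$, let $\mathcal F$ be the set of densities $f=\gamma+g$ on $\mathbb R^d$ such that

$$
\operatorname{supp}g\subset B_1,\qquad \int g=0,\qquad |g|\le\gamma/2,\qquad \|g\|_{C^r}\le M .
$$

Let $\mathcal R_K$ be the set of probability measures in $\mathcal P_2(\mathbb R^d)$ that are sums of at most $K$ nonnegative measures, each radial about its own center.

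We impose neither identifiability nor a common generator. So $\mathcal R_K$ contains every radial mixture of size $K$ in the sense of [2].

**Theorem 3.2.** *Let $r,M,\varepsilon>0$, and let $\kappa$ be given by (1.1). There are $c,C>0$, depending only on $d,r,M,\varepsilon$, such that the following hold for all $K\ge1$.*

*(a) If $d\ge2$, then*

$$
\sup_{f\in\mathcal F}\inf_{\mu\in\mathcal R_K}W_2(f,\mu)\ge cK^{-\frac{r+1}{\kappa}-\varepsilon},\qquad
\sup_{f\in\mathcal F}\inf_{\mu\in\mathcal R_K}\|f-\mu\|_{TV}\ge cK^{-\frac r\kappa-\varepsilon}.
$$

*(b) If $d\ge3$, then for every $f\in\mathcal F$ there is $\mu\in\mathcal R_K$, whose components have smooth densities, such that*

$$
W_2(f,\mu)\le CK^{-\frac{r+1}{\kappa}+\varepsilon},\qquad \|f-\mu\|_{TV}\le CK^{-\frac r\kappa+\varepsilon}.
$$

Throughout, $\tau=d-\kappa=\min\{1,2r/(d-1)\}$. It suffices to treat large $K$ and small $\varepsilon$, and to prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$.

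### 3.2. The lower bound

**Lemma 3.3.** *Consider $e^{o(n)}$ affine subspaces of $\mathbb R^n$ whose dimensions are uniformly $o(n)$. For large $n$, some $\theta\in\{\pm1\}^n$ has $\ell^1$ distance greater than $n/4$ from all of them.*

*Proof.* As $z$ ranges over an affine subspace of dimension $p$, the sets $\{i:z_i>0\}$ form a class of VC dimension at most $p+1$. By Sauer's lemma [14], there are at most $\sum_{i\le p+1}\binom ni=e^{o(n)}$ such sets. If $\|z-\theta\|_1\le n/4$, then $\{i:z_i>0\}$ and $\{i:\theta_i>0\}$ differ in at most $n/4$ indices. By Hoeffding's inequality, a Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. Hence $e^{o(n)}$ such balls do not cover the cube. ∎

*Proof of Theorem 3.2(a).* Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$, $|\psi|\le1$ and $|\nabla\psi|\le1$. For large $\lambda$, let $\psi_1,\dots,\psi_n$ be those functions $\psi(\lambda x-z)$, $z\in\mathbb Z^d$, that are supported in $B_1$. Then $n\asymp\lambda^d$. For a small constant $c_0$, all the densities

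$$
f_\theta=\gamma+c_0\lambda^{-r}\sum_i\theta_i\psi_i,\qquad \theta\in\{\pm1\}^n,
$$

belong to $\mathcal F$. Define

$$
y(\mu)=\Big(\int\psi_i\,d\mu\Big)_{i\le n},\qquad
D_\lambda(\mu,\mu')=\sup_{|\phi|\le1,\ \operatorname{Lip}\phi\le\lambda}\int\phi\,d(\mu-\mu').
$$

Testing with $\sum_i\pm\psi_i$ gives

$$
\|y(\mu)-y(\mu')\|_1\le D_\lambda(\mu,\mu')\le\min\{\|\mu-\mu'\|_{TV},\ \lambda W_2(\mu,\mu')\}. \tag{3.1}
$$

Moreover, $y(f_\theta)=y(\gamma)+\beta\theta$ with $n\beta\asymp\lambda^{-r}$.

Choose $\lambda$ so that $K=\lambda^{\kappa-3\varepsilon}$. Suppose that for every $\theta$ there is a mixture $\mu=\sum_{k\le K}\int\sigma_{m_k,t}\,\alpha_k(dt)$ with

$$
D_\lambda(\mu,f_\theta)\le\lambda^{-r}/\log\lambda .
$$

We show that all these vectors $y(\mu)$ lie within $\ell^1$ distance $o(\lambda^{-r})$ of a fixed family of $e^{o(n)}$ affine subspaces of dimension $o(n)$. After subtracting $y(\gamma)$ and dividing by $\beta$, this contradicts Lemma 3.3. Then (3.1) gives both lower bounds.

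*Step 1: remote spheres.* Put $R_0=\log\lambda$. Testing with $\min\{1,(|x|-R_0+1)_+\}$ shows that $\mu(|x|\ge R_0)=o(\lambda^{-r})$. A sphere with $\max\{|m|,t\}\ge R_0$ has at least half of its mass in $\{|x|\ge R_0\}$. These spheres therefore have total weight $o(\lambda^{-r})$, and we delete them.

Round the remaining centers to $\lambda^{-r-2}\mathbb Z^d$. This changes $y(\mu)$ by $O(\lambda^{-r-1})$ and leaves $\lambda^{O(K)}=e^{o(n)}$ possible lists of centers.

*Step 2: small spheres.* Put $R_1=\min\{R_0,\lambda^{\tau-1+\varepsilon}\}$ and fix an integer $p>r/\varepsilon$. The $p$-th derivative of $t\mapsto y(\sigma_{m,t})$ has $\ell^1$ norm $O(\lambda^p)$, again by testing with $\sum_i\pm\psi_i$. On an interval of length $\lambda^{-1-\varepsilon}$, this curve is thus within $O(\lambda^{-\varepsilon p})$ of its Taylor polynomial of degree $p-1$.

The total weight is at most one. So the spheres with $t<R_1$ contribute a vector within $o(\lambda^{-r})$ of a subspace that depends only on the centers. Its dimension is

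$$
O\big(K(1+R_1\lambda^{1+\varepsilon})\big)=O(\lambda^{d-\varepsilon})=o(n).
$$

*Step 3: the remaining spheres.* Spheres with $R_1\le t<R_0$ occur only if $\tau<1$ and $R_1=\lambda^{\tau-1+\varepsilon}$. In that case $\tau(d-1)=2r$. Round their radii up to $\lambda^{-r-2}\mathbb Z$. A sphere of radius $t$ gives mass $O((\lambda t)^{1-d})$ to a cube of side $1/\lambda$, so

$$
\|y(\sigma_{m,t})\|_2^2\le\|y(\sigma_{m,t})\|_1\,\|y(\sigma_{m,t})\|_\infty\lesssim\lambda^{-2r-\varepsilon}.
$$

The weights are nonnegative with sum at most one. Hence the contribution $z$ of these spheres is the mean of a random vector that equals zero or one of $\lambda^{O(1)}$ vectors $y(\sigma_{m,t})$. The average $z'$ of $J=\lceil n\lambda^{-\varepsilon/2}\rceil$ independent copies satisfies

$$
\mathbb E\|z-z'\|_1^2\le n\,\mathbb E\|z-z'\|_2^2\lesssim\lambda^{-2r-\varepsilon/2}.
$$

Thus $z$ is within $o(\lambda^{-r})$ of one of $\lambda^{O(J)}=e^{o(n)}$ fixed vectors. Translating the subspaces of Step 2 by these vectors gives the required family. ∎

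## 4. The lower bound is attained for $d\ge3$

### 4.1. Notation

Fix $A>0$ and $0<\varepsilon<(d-\kappa)/4$. Before Section 4.5, the only property of $\kappa$ that we use is $d-1\le\kappa<d$. Let $\lambda$ be a large power of two, and choose powers of two $L$ and $\Lambda_0$ with

$$
L\asymp\lambda^\varepsilon,\qquad K_0:=\Lambda_0^d\asymp\lambda^\kappa L^4 .
$$

Then $L^2\le\Lambda_0\le\lambda$. Constants may depend on $d,r,M,\varepsilon,A$. We write $X\lessapprox Y$ for $X\le C(\log\lambda)^CY$.

Put $\|u\|_*=\int(1+|x|^2)|u|$. A number is *negligible* if it is $O(\lambda^{-p})$ for every $p$. A function is negligible on a set if its restriction has negligible norm $\|\cdot\|_*$. We often use the following consequence of rapid decay. If a function has polynomially bounded size and support, then its convolution with a Schwartz kernel at scale $\delta\le1$ is negligible at distance $\delta L$ or more from that support.

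A function is *representable* if it is within $O(\lambda^{-A})$, in $\|\cdot\|_*$, of a sum of $\lessapprox K_0L^{3d}$ smooth nonnegative radial functions with arbitrary centers.

Fix real radial functions $\chi,\Theta\in C_c^\infty$ as follows:

- $\chi=1$ on $B_1$, and $\chi$ is supported in $B_2$;
- $\Theta=1$ on $\{1/2\le|\xi|\le2\}$, and $\Theta$ is supported in $\{1/4\le|\xi|\le4\}$.

For dyadic $\Lambda$, put $S_\Lambda=\chi(D/\Lambda)$ and $P_\Lambda=S_\Lambda-S_{\Lambda/2}$.

### 4.2. Perturbations supported near few points

**Lemma 4.1.** *Let $\delta\in[\lambda^{-2},L^{-2}]$ be dyadic, and let $Z\subset B_3$ be a nonempty set of $O(K_0)$ points.*

*(i) If $u$ is supported in $Z+B_{\delta L^2}$ and $|u|\le\frac23\gamma$, then $\gamma+\gamma_\delta*u$ is representable.*

*(ii) If $\phi$ is supported in $Z+B_{C\delta L}$ and $|\phi|\lesssim L^{-1}$, then $\frac12L^{-1/2}\gamma+\Psi(\delta D)\phi$ is representable for $\Psi\in\{\chi,\Theta\}$.*

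*Proof.* (i) Put $\delta_i=2^i\delta$ and $Z_i=Z+B_{\delta_iL^2}$, and define $I$ by $\delta_I=1/2$. For $0\le i\le I$, let

$$
p_i=\gamma_{\sqrt{1-\delta_i^2}},\qquad F_i=\gamma_{\delta_i}*(p_i1_{Z_i}).
$$

Then $F_I-\gamma$ is negligible. Also $F_{i+1}-F_i=\gamma_{\delta_i}*q_i$, where

$$
q_i=\gamma_{\sqrt3\delta_i}*(p_{i+1}1_{Z_{i+1}})-p_i1_{Z_i}.
$$

Since $\gamma_{\sqrt3\delta_i}*p_{i+1}=p_i$, the function $q_i$ is negligible on $Z_i$. It is nonnegative outside $Z_i$ and negligible outside $Z_{i+2}$. Up to a negligible function,

$$
\gamma+\gamma_\delta*u=\gamma_\delta*(p_01_{Z_0}+u)+\sum_{i<I}\gamma_{\delta_i}*(q_i1_{Z_{i+2}\setminus Z_i}).
$$

For large $\lambda$ we have $p_0\ge\frac23\gamma$ on $Z_0\subset B_4$. So each of these $O(\log\lambda)$ terms is the convolution of some $\gamma_{\delta_i}$ with a nonnegative measure of mass $O(1)$ on $Z_{i+2}$.

Cover $Z_{i+2}$ by $O(K_0L^{3d})$ disjoint cubes of side $\delta_i/L$. By Carathéodory's theorem, the measure on each cube can be replaced by $O_p(1)$ nonnegative atoms in the closed cube with the same moments of order less than $p$. By Taylor's formula, each convolution changes by $O(L^{4-p})$ in $\|\cdot\|_*$. A large fixed $p$ proves (i).

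(ii) We have $\Psi(\delta D)\phi=\gamma_\delta*u$, where $\hat u(\xi)=\Psi(\delta\xi)e^{\delta^2|\xi|^2/2}\hat\phi(\xi)$. Here $u$ is the convolution of $\phi$ with a Schwartz kernel at scale $\delta$. Hence $|u|\lesssim L^{-1}$, and $u$ is negligible outside $Z_0$. Apply (i) to $2L^{1/2}u1_{Z_0}$. ∎

### 4.3. Spheres through a common point

The next estimate will control the total size of all shells that pass through a given point.

**Lemma 4.2.** *Let $d\ge3$. Let $\Psi$ be smooth, real, even and supported in $\{1/4\le|\xi|\le4\}$. Let $\phi\in L^2$ be real with compact support, and put $v=\Psi(D)\phi$. Then for every $x$,*

$$
\int\bar v(m,|x-m|)^2\,|x-m|^{d-3}\,dm\le C\int\frac{\phi(y)^2}{(1+|x-y|)^2}\,dy ,
$$

*where $C$ depends only on $d$ and on bounds for finitely many derivatives of $\Psi$.*

*Proof.* Take $x=0$. Below, $c$ denotes varying positive constants that depend on $d$. For real $F\in L^1\cap L^2$, put

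$$
\mathcal I(F)=\iint\frac{F(z)F(z')}{|z-z'|}\,dz\,dz'=c\int|\hat F(\xi)|^2|\xi|^{1-d}\,d\xi .
$$

The inversion $z=y/|y|^2$ maps the sphere with center $m$ through the origin to the hyperplane $\{z\cdot\omega=p\}$, where $\omega=m/|m|$ and $p=1/(2|m|)$. Therefore

$$
\bar v(m,|m|)=c|m|^{1-d}\int_{z\cdot\omega=p}V,\qquad V(z)=|z|^{2-2d}\,v(z/|z|^2).
$$

Since $v$ is a Schwartz function and $d\ge3$, we have $V\in L^1\cap L^2$. Also $dm=2|m|^{d+1}dp\,d\omega$. By the Fourier slice theorem and Plancherel's theorem, the left side of the lemma equals

$$
c\int_{\mathbb S^{d-1}}\int_0^\infty\Big(\int_{z\cdot\omega=p}V\Big)^2dp\,d\omega=c\,\mathcal I(V).
$$

Now $V(z)\,dz=v(y)|y|^{-2}dy$ and $|z-z'|=|y-y'|/(|y||y'|)$. It follows that $\mathcal I(V)=\mathcal I(G)$ for $G(y)=v(y)/|y|$.

The frequencies $|\xi|\ge1/8$ contribute to $\mathcal I(G)$ at most a constant times

$$
\|G\|_2^2\lesssim\int\phi^2\,\big(|\check\Psi|*|\cdot|^{-2}\big)\lesssim\int\frac{\phi(y)^2}{(1+|y|)^2}\,dy .
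$$

For $|\xi|<1/8$, we have $\hat G(\xi)=c\int\Psi(\xi')|\xi-\xi'|^{1-d}\hat\phi(\xi')\,d\xi'$. This is the pairing of $\phi$ with a function that stays in a bounded subset of the Schwartz space. By the Cauchy–Schwarz inequality, $|\hat G(\xi)|^2$ obeys the same bound as $\|G\|_2^2$. Since $|\xi|^{1-d}$ is locally integrable, the lemma follows. ∎

### 4.4. One step of the construction

For dyadic $\Lambda$ with $\Lambda_0<\Lambda\lesssim\lambda$, put $N(\Lambda)=\Lambda^d/K_0$. This will be the largest shell radius at frequency $\Lambda$, measured in units of $1/\Lambda$. Since $\kappa\ge d-1$,

$$
1\le N(\Lambda)\lesssim\Lambda L^{-4}. \tag{4.1}
$$

**Definition 4.3.** A *$(\Lambda,\eta)$-piece in $B_R$* is a real Schwartz function $u$ that has Fourier support in $\{\Lambda/2\le|\xi|\le2\Lambda\}$, is negligible outside $B_R$, and satisfies

$$
\|u\|_\infty\le L^{-1},\qquad N(\Lambda)^{d-1}\|u\|_2^2\le\eta .
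$$

**Lemma 4.4.** *Let $d\ge3$, $R\le2$ and $\lambda^{-C}\le\eta\le L^{-d-3}$. Let $u$ be a $(\Lambda,\eta)$-piece in $B_R$. Then there are $O(\log\lambda)$ functions $u_i$, each a $(\Lambda_i,\eta L^{-1/2})$-piece in $B_{R+o(1)}$ with $\Lambda_i\le8\Lambda$, such that*

$$
L^{-1/2}\gamma+u-\sum_iu_i
$$

*is representable.*

*Proof.* Put $N=N(\Lambda)$ and $\phi=u1_{B_R}$. Up to a negligible function, $u=\Theta(D/\Lambda)\phi$. In Steps 1–4 we dilate space by the factor $\Lambda$, without changing function values. The multiplier becomes $\Theta(D)$, and

$$
\|\phi\|_2^2\le E:=\eta\Lambda^dN^{1-d}=\eta K_0N^{2-d}.
$$

Negligible terms in the estimates are marked "negl." They can be absorbed at the end because $\eta\ge\lambda^{-C}$.

*Step 1: a stopping time.* If $N\le32L$, the support of $\phi$ is covered by $O((\Lambda/L)^d)=O(K_0)$ cubes of side $32L$. Then Lemma 4.1(ii), applied in the original coordinates with $\delta=1/\Lambda$, finishes the proof. So assume $N>32L$.

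Call a dyadic cube $Q$ of side $s_Q\in[32L,N]$ *heavy* if

$$
\int_Q\phi^2>\eta N^{2-d}s_Q^{d-1}.
$$

Select all heavy cubes, and all dyadic cubes of side $N$ that meet $B_{R\Lambda}$. For the heavy cubes of any one size, the sum of $s_Q^{d-1}$ is at most $K_0$. For the cubes of side $N$, it is $O((\Lambda/N)^dN^{d-1})=O(K_0)$. Thus

$$
\sum_{Q\text{ selected}}s_Q^{d-1}\lessapprox K_0. \tag{4.2}
$$

Let $\phi_Q$ be the restriction of $\phi$ to the points whose smallest selected cube is $Q$. Then $\phi=\sum_Q\phi_Q$ and $\sum_Q\|\phi_Q\|_2^2\le E$. Let $\phi_0$ be the sum of the $\phi_Q$ with $s_Q=32L$. There are at most $K_0$ such cubes, and we leave $\phi_0$ to Step 5. From now on, $Q$ denotes a selected cube of side $s>32L$.

The function $\phi_Q$ vanishes on every heavy proper subcube of $Q$. Hence, for all $x$ and all $b\ge L$,

$$
\int_{|y-x|\le b}\phi_Q^2\lesssim\eta N^{2-d}\min\{b,s\}^{d-1}.
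$$

Since $d\ge3$ and $s\le N$, we get $\|\phi_Q\|_2^2\lesssim\eta s$. Summing over dyadic annuli about $x$, we also get

$$
s\int\frac{\phi_Q(y)^2\,dy}{(1+|x-y|)^2}\lesssim\eta sN^{2-d}\Big(L^{d-1}+\sum_{\substack{L\le b\le s\\ b\text{ dyadic}}}b^{d-3}\Big)\lessapprox\eta L^{d-1}. \tag{4.3}
$$

*Step 2: signed shells and their majorants.* By (2.5), the symbols $\Psi_s(\xi)=s^{1-d}\Theta(\xi)/q(s\xi)$ have derivatives bounded uniformly in $s$. Put

$$
v=s^{d-1}\Psi_s(D)\phi_Q,\qquad a(m,t)=\bar v(m,t).
$$

Let $Q^*$ be the cube concentric with $Q$ of side $8s$. By (2.4) and the decay of $v$ away from $Q$,

$$
\Theta(D)\phi_Q(x)=\int_{Q^*}w_s(x-m)\,a(m,|x-m|)\,dm+\text{negl.} \tag{4.4}
$$

The Fourier transform of $a(\cdot,t)$ is $j(t|\xi|)\hat v(\xi)$. For $s/4\le t\le2s$, Bernstein's inequality and (2.3) give

$$
\|a(\cdot,t)\|_\infty\lesssim\|a(\cdot,t)\|_2\lesssim s^{(d-1)/2}\|\phi_Q\|_2\lesssim\eta^{1/2}s^{d/2}. \tag{4.5}
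$$

Fix a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\sum_{i\in\mathbb Z}\zeta(\cdot-i)=1$. Extend $a$ evenly in $t$, and define

$$
a^+(m,t)=\sum_{i\in\mathbb Z}\zeta(t/L-i)\max_{|t'-iL|\le L}|a(m,t')|\ \ge\ |a(m,t)| .
$$

The function $t\mapsto a(m,t)=\int v(m+t\omega)\,d\sigma_{0,1}(\omega)$ is bounded by $\lambda^{O(1)}$ and has spectrum in $[-4,4]$. It is therefore reproduced by convolution with a fixed Schwartz function. The Cauchy–Schwarz inequality gives

$$
a^+(m,t)^2\lesssim\int_{|t'-t|\le3L}a(m,t')^2\,dt'+\text{negl.} \tag{4.6}
$$

Together with (4.5), this yields

$$
\int_{s/2}^s\int_{Q^*}a^+(m,t)^2\,dm\,dt\lesssim Ls^d\|\phi_Q\|_2^2+\text{negl.} \tag{4.7}
$$

We also need a bound at each point $x$. Suppose that $s/2\le|x-m|\le s$ and $\big|t'-|x-m|\big|\le3L$. The sphere with center $m$ and radius $t'$ then has area $\gtrsim L^{d-1}$ inside $x+B_{4L}$. So (4.6) implies

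$$
a^+(m,|x-m|)^2\lesssim L^{1-d}\int_{|x'-x|\le4L}a(m,|x'-m|)^2\,dx'+\text{negl.}
$$

Here $|x'-m|\asymp s$. Integrate in $m$, apply Lemma 4.2 at each $x'$, and use (4.3). This gives

$$
\int w_s(x-m)\,a^+(m,|x-m|)^2\,dm\lessapprox s^{-d}\cdot L\cdot s^{3-d}\cdot s^{2d-2}\cdot\frac{\eta L^{d-1}}{s}=\eta L^d. \tag{4.8}
$$

*Step 3: nonnegative components.* The function

$$
h_m(x)=w_s(x-m)\,(a+a^+)(m,|x-m|)
$$

is smooth, nonnegative and radial about $m$. Choose $J=L^2s^{d-1}$ independent uniform points $m_i\in Q^*$, independently for different cubes, and put

$$
h_Q=\frac{|Q^*|}{J}\sum_{i\le J}h_{m_i}.
$$

By (4.4),

$$
\mathbb Eh_Q=\Theta(D)\phi_Q+H_Q+\text{negl.},\qquad H_Q(x)=\int_{Q^*}w_s(x-m)\,a^+(m,|x-m|)\,dm .
$$

Set $H=\sum_QH_Q$, $G=\sum_Q(h_Q-\mathbb Eh_Q)$ and $F=H+G$. Then

$$
u=\Theta(D)\phi_0+\sum_Qh_Q-F+\text{negl.} \tag{4.9}
$$

By (4.2), the sum $\sum_Qh_Q$ has $\lessapprox L^2K_0$ components.

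By (4.7),

$$
\mathbb E\|h_Q-\mathbb Eh_Q\|_2^2\le\frac{|Q^*|}{J}\int_{Q^*}\|h_m\|_2^2\,dm\lesssim\frac{Ls^{d-1}}{J}\|\phi_Q\|_2^2+\text{negl.}
$$

Independence now gives $\mathbb E\|G\|_2^2\lesssim E/L$.

By (4.8) and the Cauchy–Schwarz inequality, both $H_Q$ and $\mathbb Eh_Q$ are $\lessapprox(\eta L^d)^{1/2}$ everywhere. By (4.5), each summand of $h_Q(x)$ lies in $[0,C\eta^{1/2}]$. Chernoff's bound gives

$$
\mathbb P\big(h_Q(x)>2\,\mathbb Eh_Q(x)+C\eta^{1/2}\log^2\lambda\big)\le e^{-\log^2\lambda}.
$$

There are $\lambda^{O(1)}$ cubes, and each $h_Q$ is $\lambda^{O(1)}$-Lipschitz. A union bound over nets of polynomial size shows that $\sup_Q\|h_Q\|_\infty\lessapprox(\eta L^d)^{1/2}$ with probability tending to one. Each point lies in the supports associated with $O(\log\lambda)$ cubes. Using Markov's inequality for $\|G\|_2^2$, we can fix the centers so that

$$
\|G\|_2^2\lesssim E/L,\qquad \|F\|_\infty\lessapprox(\eta L^d)^{1/2}\le L^{-3/2}. \tag{4.10}
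$$

*Step 4: the frequencies of the remainder.* Fix $s$, and let $b(m,t)$ be the sum of the functions $1_{Q^*}(m)\,a^+(m,t)$ over the cubes of side $s$. Their total contribution to $H$ is

$$
H^s=\int_{s/2}^sW(t)\,\sigma_{0,t}*b(\cdot,t)\,dt,
$$

where $W\lesssim1/s$ is a probability density. These cubes $Q^*$ have bounded overlap, and $|j(t)|\lesssim t^{-(d-1)/2}$ for all $t>0$. So Plancherel's theorem and (4.7) give

$$
\int|\xi|^{d-1}|\widehat{H^s}(\xi)|^2\,d\xi\lesssim s^{-d}\int_{s/2}^s\!\int b(m,t)^2\,dm\,dt\lesssim LE .
$$

Summing over the $O(\log\lambda)$ values of $s$, we obtain, for every dyadic $k$,

$$
\|P_kH\|_2^2\lessapprox Lk^{1-d}E. \tag{4.11}
$$

The derivatives of order $p$ of $x\mapsto w_s(x-m)a^+(m,|x-m|)$ are $O_p(\lambda^CL^{-p})$, with $C$ independent of $p$. Hence $P_kH$ is negligible, also in $L^2$, when $k>L^{-1/2}$.

The function $x\mapsto a(m,|x-m|)$ is an average of rotations of $v$ about $m$, so its spectrum lies in $B_4$. Multiplying it by $w_s(\cdot-m)$ creates only a negligible part at frequencies outside $B_8$. Together with the preceding derivative bound, this shows that $F-S_8F$ is negligible.

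*Step 5: the new pieces.* Return to the original coordinates. By (4.1), $F$ is supported in $B_{R+o(1)}$. Up to a negligible function,

$$
F=S_{\Lambda_0}F+\sum_{\Lambda_0<\Lambda'\le8\Lambda}P_{\Lambda'}F .
$$

Take the functions $-P_{\Lambda'}F$ as the $u_i$. They are negligible outside a ball $B_{R+o(1)}$, and they are bounded by $L^{-1}$ by (4.10). For $\Lambda'=k\Lambda$ we have $N(\Lambda')=k^dN$. So (4.10) and (4.11) give

$$
N(\Lambda')^{d-1}\|P_{\Lambda'}F\|_2^2\lessapprox\eta\,k^{d(d-1)}\Big(L^{-1}+Lk^{1-d}\,1_{\{k\le L^{-1/2}\}}\Big)\lesssim\eta L^{-1}.
$$

The last inequality uses $k\le8$ and $(d-1)^2\ge4$. For large $\lambda$, each $u_i$ is therefore a $(\Lambda',\eta L^{-1/2})$-piece.

Finally, by (4.9), the function $L^{-1/2}\gamma+u-\sum_iu_i$ differs negligibly from

$$
\sum_Qh_Q+\Big(\tfrac12L^{-1/2}\gamma+\Theta(D/\Lambda)\phi_0\Big)+\Big(\tfrac12L^{-1/2}\gamma-S_{\Lambda_0}F\Big).
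$$

Both brackets are representable by Lemma 4.1(ii). For the first, take $\delta=1/\Lambda$, and let $Z$ consist of the origin and the centers of the cubes that carry $\phi_0$. For the second, take $\delta=1/\Lambda_0$, and let $Z$ be a $\delta$-net of $B_3$. ∎

### 4.5. The upper bound

*Proof of Theorem 3.2(b).* Take $A=2r+3$, and let $f=\gamma+g\in\mathcal F$. For dyadic $\Lambda>\Lambda_0$, we have $\|P_\Lambda g\|_\infty\lesssim\Lambda^{-r}$, and $P_\Lambda g$ is negligible outside $B_{3/2}$.

Since $\Lambda_0\ge\lambda^{2/3}$ and $\varepsilon<\tau/4\le r/4$, we have $\Lambda^{-r}=o(L^{-1})$. Since $2r\ge\tau(d-1)$, for $\Lambda_0<\Lambda\le\lambda$ we also have

$$
N(\Lambda)^{d-1}\|P_\Lambda g\|_2^2\lesssim\big(\Lambda^{d-\tau}/K_0\big)^{d-1}\lesssim L^{-4(d-1)}=o(L^{-d-3}).
$$

So these $O(\log\lambda)$ functions are $(\Lambda,L^{-d-3})$-pieces in $B_{3/2}$.

Apply Lemma 4.4 to each of them, then to each new piece, and so on for $\lceil4A/\varepsilon\rceil$ generations. The number of generations is fixed. Hence all frequencies remain $O(\lambda)$, all radii remain below $2$, and the number $I$ of applications satisfies $I\lessapprox1$. Each piece of the last generation has $\|u\|_2\lesssim\lambda^{-A}$, and thus $\|u\|_*\lesssim\lambda^{-A}$.

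For the low frequencies, write $S_{\Lambda_0}g=\gamma_{1/\Lambda_0}*u$ as in Lemma 4.1(ii). The kernel that maps $g$ to $u$ has integral one, so $\|u-g\|_\infty=o(1)$ uniformly over $\mathcal F$. In particular, $|u|\le\frac23\cdot\frac78\gamma$ on $B_4$. Lemma 4.1(i), with $Z$ a $\Lambda_0^{-1}$-net of $B_2$, shows that $\frac78\gamma+S_{\Lambda_0}g$ is representable.

Now write

$$
\gamma+S_\lambda g=\Big(\tfrac78\gamma+S_{\Lambda_0}g\Big)+\Big(IL^{-1/2}\gamma+\sum_{\Lambda_0<\Lambda\le\lambda}P_\Lambda g\Big)+\Big(\tfrac18-IL^{-1/2}\Big)\gamma .
$$

The last coefficient is positive for large $\lambda$, and the left side has integral one. Collect all components and normalize their total mass. We obtain a mixture $\mu$ of at most $\lambda^{\kappa+(3d+5)\varepsilon}$ smooth radial components with

$$
\|\gamma+S_\lambda g-\mu\|_*\lessapprox\lambda^{-2r-3}. \tag{4.12}
$$

Since $\|g-S_\lambda g\|_1\lesssim\lambda^{-r}$, it follows that $\|f-\mu\|_{TV}\lesssim\lambda^{-r}$.

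For $W_2$, write $g-S_\lambda g=\operatorname{div}V$ with $V=\sum_{\Lambda>\lambda}\nabla\Delta^{-1}P_\Lambda g$. Then $\|V\|_\infty\lesssim\lambda^{-r-1}$ and $\|\operatorname{div}V\|_\infty\lesssim\lambda^{-r}$. Both $V$ and $\operatorname{div}V$ are negligible outside $B_2$. For large $\lambda$,

$$
f'=f-\operatorname{div}\big(\chi(\cdot/2)V\big)
$$

is a probability density with $f'\ge\gamma/4$. By (2.2), $W_2(f,f')\lesssim\lambda^{-r-1}$. Moreover, $f'-\gamma-S_\lambda g$ is negligible, so (2.1) and (4.12) give $W_2(f',\mu)\lesssim\lambda^{-r-1}$.

Given $K$, take the largest dyadic $\lambda$ with $\lambda^{\kappa+(3d+5)\varepsilon}\le K$. This proves both bounds. ∎

## 5. Some remarks on the exponent

### 5.1. Mixtures with a common generator

In the class $RMM_d$ of [2], the components of one mixture share a generator. For comparison with Theorem 3.2, we record that such mixtures cannot improve on the classical exponent, even if the generator is adapted to the target. This is an analogue of the fixed-kernel bounds in [11].

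**Proposition 5.1.** *Let $d\ge2$ and $\varepsilon>0$. Restrict $\mathcal R_K$ to mixtures of translates and dilates of one arbitrary radial distribution. Then the worst-case $W_2$ error over $\mathcal F$ is at least $cK^{-(r+1)/d-\varepsilon}$.*

*Proof.* Follow Section 3.2 with $K=\lambda^{d-\varepsilon}$. Suppose that for each $\theta$ some such mixture satisfies $W_2(\mu,f_\theta)\le\lambda^{-r-1}/\log\lambda$. Write

$$
\mu=\sum_k\pi_k\int\sigma_{m_k,c_kt}\,\alpha(dt),\qquad c_k\ge0,\qquad\int t\,\alpha(dt)=1 ,
$$

with $\alpha$ a probability measure. Then $\sum_k\pi_kc_k\le\int|x|\,d\mu\lesssim1$. At a cost $o(\lambda^{-r})$ in $y(\mu)$, we may delete the components with $|m_k|\ge R_0$ or $c_k>\lambda^{r+1}$, and round $\pi_k,m_k,c_k$ to a grid of mesh $\lambda^{-r-d-2}$. This leaves $e^{o(n)}$ parameter lists.

For each list, $y(\mu)=\int Y\,d\alpha$, where $Y(t)=\sum_k\pi_k\,y(\sigma_{m_k,c_kt})$. The range $t>\lambda^{r+1}$ contributes $O(\lambda^{-r-1})$. For $t<\lambda^{-2r-3}$, we have $\|Y(t)-Y(0)\|_1\lesssim\lambda^{-r-1}$.

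The $k$-th term of $Y$ vanishes when $c_kt>R_0+2$, so $\|Y^{(p)}(t)\|_1\lesssim(\lambda R_0/t)^p$. Cover the remaining range of $t$ by $O(\lambda^{3/2}\log\lambda)$ intervals $[t,(1+\lambda^{-3/2})t]$, and use Taylor's formula with a large fixed $p$. This places $y(\mu)$ within $o(\lambda^{-r})$ of a subspace of dimension $o(n)$ that does not depend on $\alpha$, contradicting Lemma 3.3. ∎

Since $\kappa<d$, separate generators strictly improve the $W_2$ exponent for every $r>0$ when $d\ge3$.

### 5.2. Negative coefficients

Maiorov's theorem concerns $L^2$ on a ball. The same upper rate holds, up to $K^\varepsilon$, for our class and in our norm.

**Proposition 5.2.** *Let $d\ge3$ and $r,\varepsilon>0$. Every $f\in\mathcal F$ is within $CK^{-r/(d-1)+\varepsilon}$, in $L^1(\mathbb R^d)$, of a sum of $K$ integrable radial functions of arbitrary sign.*

*Proof.* Run Section 4 with $\kappa=d-1$, $A=r+d+1$ and $\varepsilon$ small. By (4.1), the functions $\lambda^{-d}P_\Lambda g$ with $\Lambda_0<\Lambda\le\lambda$ are $(\Lambda,L^{-d-3})$-pieces for any $r>0$. Iterate Lemma 4.4 on them, subtract the added multiple of $\gamma$, and multiply by $\lambda^d$. Treat $\gamma+S_{\Lambda_0}g$ as before. The result has $\lambda^{d-1+O(\varepsilon)}$ terms and $L^1$ error $O(\lambda^{-r})$. ∎

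For $d\ge3$ and $r<(d-1)/2$, Theorem 3.2(a) therefore shows a polynomial gap between mixtures and signed sums.

## 6. Conclusions and remarks

For $d\ge3$, we have found the exponent with which radial mixtures approximate the Hölder perturbations of a Gaussian in Definition 3.1. Allowing a different family for each component lowers the effective dimension from $d$ to $d-\min\{1,2r/(d-1)\}$, and no choice of generators lowers it further. The number $K$ counts components, which determine the size of the linear program for $RW_2$. It does not count the parameters needed to describe the generators.

Two questions remain. First, our bounds differ by factors $K^{o(1)}$, and we have not determined the exact order. Second, we have not proved the upper bound for $d=2$. In the plane, the stopping time no longer yields (4.3), and the contraction in Step 5 of Lemma 4.4 disappears.

## References

1. J.-D. Benamou and Y. Brenier, *A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem*, Numer. Math., 84 (2000), pp. 375–393.
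2. K. Chen, Z. Wang, and Y. Zhang, *A relaxed Wasserstein distance formulation for mixtures of radially contoured distributions*, arXiv:2503.13893, 2025.
3. K. Chen and Y. Zhang, *Optimal transport and Wasserstein barycenter for radially contoured distributions*, arXiv:2404.08383, 2024.
4. A. M. Cormack and E. T. Quinto, *A Radon transform on spheres through the origin in $\mathbb R^n$ and applications to the Darboux equation*, Trans. Amer. Math. Soc., 260 (1980), pp. 575–581.
5. J. Delon and A. Desolneux, *A Wasserstein-type distance in the space of Gaussian mixture models*, SIAM J. Imaging Sci., 13 (2020), pp. 936–970.
6. P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender, *On best approximation by multivariate ridge functions with applications to generalized translation networks*, arXiv:2412.08453, 2024.
7. S. Ghosal and A. W. van der Vaart, *Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities*, Ann. Statist., 29 (2001), pp. 1233–1263.
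8. W. Kruijer, J. Rousseau, and A. van der Vaart, *Adaptive Bayesian density estimation with location-scale mixtures*, Electron. J. Stat., 4 (2010), pp. 1225–1257.
9. Y. Ma, Y. Wu, and P. Yang, *On the best approximation by finite Gaussian mixtures*, arXiv:2404.08913, 2024.
10. V. Maiorov, *On best approximation of classes by radial functions*, J. Approx. Theory, 120 (2003), pp. 36–70.
11. V. Maiorov and R. Meir, *Lower bounds for multivariate approximation by affine-invariant dictionaries*, IEEE Trans. Inform. Theory, 47 (2001), pp. 1569–1575.
12. H. D. Nguyen, T. Nguyen, J. Westerhout, and X. Guo, *Approximation rates for finite mixtures of location-scale models and fast least-squares estimators*, arXiv:2508.10612, 2025.
13. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exp. 5.
14. N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.
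15. E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.
16. C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
17. A. E. Yagle, *Inversion of spherical means using geometric inversion and Radon transform*, Inverse Problems, 8 (1992), pp. 949–964.
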